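# Estimation of Classification Functions and Gradients on Low Dimensional Sets: Minimax Rates in Every Ambient Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a smooth classification function and its gradient can be learned from $m$ samples on an unknown $d$-dimensional set in $\mathbb R^n$, when $n$ is not treated as a constant. For integer smoothness $\beta$ and covering dimension $d>2(\beta-1)$, the minimax squared error has the exact order
$$\min_{b=1,\dots,\beta}\ n^{\frac{(b-1)(b-2)}{2b+d}}\;m^{-\frac{2b}{2b+d}} .$$
The first two orders of smoothness are therefore free of the ambient dimension, and every further order has a price. We give the rate for all $\beta$, all $d$ and every regularity $\alpha\ge1$ of the set, with a logarithmic gap for finitely many $d$. When $n\ge m$, no method benefits from smoothness beyond $\min\{2\alpha,\alpha+d/2\}$. Tikhonov regularization of a multiscale Taylor model attains these rates in polynomial time. We also find the minimax rate for the gradient along a manifold, up to logarithms.

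**Keywords:** intrinsic dimension, minimax rates, gradient estimation, Tikhonov regularization, classification

## 1. Introduction

Nonparametric classifiers are routinely applied to data with far more coordinates than samples. The accepted explanation of their success is that such data have small intrinsic dimension. Mukherjee and Wu (2006) met this issue when they estimated a classification function together with its gradient. Their method worked with $m=38$ samples of $n=7129$ genes, but the exponent in their error bound was of order $1/n$. They asked for an analysis in which the intrinsic dimension $d$ takes the place of $n$.

Many such analyses now exist, and they give the squared error $m^{-2\beta/(2\beta+d)}$. When the function is smoother than the set carrying the data, however, their constants grow with $n$. They then say little about the case $n\ge m$ that motivated the question. We show that a dependence on $n$ belongs to the problem itself, and we compute it.

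### 1.1 Review of Rates under Low Intrinsic Dimension

Let $\rho$ be a distribution on $\mathbb R^n\times\{-1,1\}$ whose marginal $\rho_X$ has compact support $X$. Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be an independent sample. The classification function for the square loss is $f_\rho(x)=\mathbb E[y\mid x]$. Its sign is a Bayes classifier.

For $\beta>0$ put $p=\lceil\beta\rceil-1$. The Hölder norm of a map between Euclidean spaces is
$$\|f\|_\beta=\max\Big\{\max_{0\le j\le p}\sup_x\|D^jf(x)\|,\ \sup_{x\ne u}\frac{\|D^pf(x)-D^pf(u)\|}{|x-u|^{\beta-p}}\Big\},$$
where $\|\cdot\|$ is the operator norm of a multilinear map. This norm is unchanged by rotations and by adding irrelevant coordinates.

In $\mathbb R^d$ the minimax squared error is $m^{-2\beta/(2\beta+d)}$ (Stone, 1982). Its extensions to subsets of $\mathbb R^n$ are of two kinds.

- When the set is at least as smooth as the function, the rate carries over. See Kpotufe (2011) for Lipschitz functions and doubling measures, and Bickel and Li (2007) and Liao et al. (2022) for smooth manifolds.
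- For fixed $n$, the rate holds up to logarithms for every $\beta$ on any set of covering dimension $d$ (Nakada and Imaizumi, 2020; Hamm and Steinwart, 2021). The constants depend on $n$. Jiao et al. (2023) obtain bounds in which the dependence is polynomial.

For gradients on manifolds, rates governed by $d$ were obtained by Mukherjee et al. (2010) and Aswani et al. (2011). To our knowledge, the lower bounds in this literature are those of $\mathbb R^d$ and do not involve $n$.

### 1.2 Learning when the Ambient Dimension Varies

Fix an integer $d\ge1$ and real numbers $\alpha\ge1$, $\beta>0$ and $A\ge1$. Throughout, $c$, $C$ and the constants in $\asymp$ depend only on these four numbers, and never on $m$ or $n$.

**Definition 1** *A set $X$ is $(d,\alpha)$-regular if, for $0<h\le1$,*

1. *every $h$-separated subset of $X$ has at most $Ah^{-d}$ points;*
2. *for each $x\in X$, the vectors $u-x$ with $u\in X$ and $|u-x|\le h$ lie within $Ah^\alpha$ of a subspace of dimension at most $A$.*

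*The class $\mathcal D$ consists of the distributions with $(d,\alpha)$-regular support for which $f_\rho$ extends to $\mathbb R^n$ with $\|f_\rho\|_\beta\le A$.*

For $\alpha=1$ the second condition is empty, so only the covering dimension is restricted. A $C^\alpha$ manifold satisfies it with the span of the Taylor coefficients of a chart. For gradients we need a manifold.

**Definition 2** *Let $\alpha,\beta>1$. The class $\mathcal D_{\mathcal M}$ consists of the distributions with $\|f_\rho\|_\beta\le A$ such that*

1. *$X$ is a compact $d$-dimensional manifold without boundary, on which $\rho_X$ has a density between $1/A$ and $A$;*
2. *inside the ball of radius $1/A$ about any $x\in X$, the set $X$ coincides with the graph over its tangent plane at $x$ of a map $\varphi_x$ with $\|\varphi_x\|_\alpha\le A$.*

*We write $\nabla_Xf$ for the projection of $\nabla f$ onto the tangent space.*

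We study the minimax risks
$$R(m,n)=\inf_{\hat f}\sup_{\rho\in\mathcal D}\mathbb E\|\hat f-f_\rho\|^2_{L^2_{\rho_X}},\qquad R_\nabla(m,n)=\inf_{\vec f}\sup_{\rho\in\mathcal D_{\mathcal M}}\mathbb E\|\vec f-\nabla_Xf_\rho\|^2_{L^2_{\rho_X}}.$$

To motivate the estimator, cut $X$ into cells of diameter $h$. Let $\pi(x)$ be the projection of $x$ onto a low dimensional affine space fitted to its cell. For smooth $f$,
$$f(x)=f(\pi(x))+\nabla f(\pi(x))\cdot(x-\pi(x))+O(h^{2\alpha}).$$
The first term needs a bounded number of parameters per cell. The second needs $n$, which the labels in one cell cannot supply. Following Mukherjee and Wu (2006), we model the gradient as a vector-valued function in a reproducing kernel Hilbert space (RKHS). The cost of doing so does not depend on $n$.

The same device is not free for higher derivatives. A $j$-linear form of operator norm one can have squared Hilbert–Schmidt norm of order $n^{j-1}$. Our lower bounds show that this loss is unavoidable.

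**Remark 3** *The results on $R$ also hold for the logistic classification function $2\operatorname{artanh}f_\rho$, if the Hölder bound is placed on it. The link and its inverse are smooth on the relevant bounded ranges, and the chain rule for operator norms does not involve $n$.*

### 1.3 Overview

Section 2 gives a multiscale representation of smooth functions and the algorithm based on it. Section 3 states the minimax rates. Section 4 shows that saturation already occurs for the translates of one signal. Sections 5 and 6 discuss the results, and Appendix A contains the remaining proofs.

## 2. Multiscale Representation and Computation

We first describe the data at all scales, in the manner of the geometric multiresolution analysis of Allard et al. (2012).

**Definition 4** *A multiscale approximation of depth $L$ of a set $\mathcal S\subset\mathbb R^n$ consists of nested partitions $\mathcal Q_0,\dots,\mathcal Q_L$ and maps $c_l,\pi_l:\mathcal S\to\mathbb R^n$ such that*

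*(a) $|\mathcal Q_l|\le C2^{ld}$, $|x-c_l(x)|\le C2^{-l}$ and $|x-\pi_l(x)|\le C2^{-l\alpha}$;*

*(b) on each cell of $\mathcal Q_l$, the map $c_l$ is constant and $(\pi_0,\dots,\pi_l)$ takes values in a subspace of dimension at most $C$.*

Put $\pi_{L+1}(x)=x$ and $\Delta_l=\pi_l-\pi_{l-1}$, so that $|\Delta_l|\le C2^{-l\alpha}$. Let $\mathcal G_l$ be the space of functions that, on each cell of $\mathcal Q_l$, are polynomials of degree at most $p$ in $(\pi_0,\dots,\pi_l)$. By (a) and (b), $\dim\mathcal G_l\le C2^{ld}$.

**Proposition 5** *Every finite subset $\mathcal S$ of a $(d,\alpha)$-regular set has a multiscale approximation of every depth, which can be computed greedily.*

**Proof** Choose maximal $2^{-l-1}$-separated subsets $\mathcal N_0\subset\dots\subset\mathcal N_L$ of $\mathcal S$. Let $c_L(x)$ be the point of $\mathcal N_L$ nearest to $x$, and $c_l(x)$ the point of $\mathcal N_l$ nearest to $c_{l+1}(x)$. The cells are the level sets of $c_l$, and $|x-c_l(x)|\le2^{-l}$.

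In each cell, run $k=\lfloor A\rfloor$ steps of Gram–Schmidt on the vectors $x-c_l(x)$, always selecting the largest residual (compare Binev et al., 2011). Let $\sigma_1\ge\dots\ge\sigma_{k+1}$ be the largest residuals before each step and after the last one.

Suppose $\sigma_{k+1}>0$. The vectors attaining these residuals have coordinate matrix $\Lambda\operatorname{diag}(\sigma_i)$, where $\Lambda$ is unit triangular with entries in $[-1,1]$. The least singular value of this matrix is at least $c\sigma_{k+1}$. By Definition 1 it is at most $\sqrt{k+1}\,A2^{-l\alpha}$. So the cell lies within $C2^{-l\alpha}$ of the affine space through its center spanned by the selected vectors.

Let $\pi_l(x)$ be the orthogonal projection of $\pi_{l+1}(x)$ onto the affine space of the level $l$ cell of $x$. Then
$$|x-\pi_l(x)|\le C2^{-l\alpha}+|x-\pi_{l+1}(x)|,$$
which gives (a). On that cell $\pi_0,\dots,\pi_l$ are affine functions of $\pi_l$, which gives (b). ■

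The ambient dimension enters through the following quantities. Write $\langle t\rangle=\max\{t,1\}$. For $1\le j\le p$ and $N\ge1$ define
$$\psi_j(W)=\Big\langle\frac W{n^{j-1}}\Big\rangle^{-\frac{\beta-j}d}\prod_{q=0}^{j-2}\Big\langle\frac W{n^q}\Big\rangle^{-\frac\alpha d},\qquad \eta(N)=\max_{1\le j\le p}\ \max_{N/n\le W\le N}\sqrt{\frac WN}\,\psi_j(W).\tag{1}$$
Set $\eta=0$ if $p=0$. Otherwise $\eta(1)=1$.

Substituting $W=N/B$ with $1\le B\le n$ shows that $\eta$ is continuous and nonincreasing. It also shows that $\eta$ changes by a bounded factor when $N$ or $n$ does.

Call $d$ *critical* if $d/2$ equals $(j-1)\alpha$ or $(j-1)\alpha+\beta-j$ for some $1\le j\le p$. Put $\ell=\log(2m)$ if $d$ is critical and $\ell=1$ otherwise.

Fix $1\le N\le2^{Ld}\le m$. We now define the hypothesis space. A *chain* is a sequence $\tau=(l_0,\dots,l_j)$ with $1\le j\le p$ and
$$0\le l_0<l_1\le\dots\le l_j=L+1.$$
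Its size and complexity are
$$a_\tau=2^{-(\beta-j)l_0-\alpha(l_1+\dots+l_j)},\qquad W_\tau=\min_{0\le i<j}2^{l_id}\,n^{j-1-i}.$$

Chains with $W_\tau\le N/n$ are represented without a penalty. Put $L_0=L$. For $1\le q\le p$ let $L_q$ be the largest integer with $2^{L_qd}n^q\le N$. For each $q\geq1$ with $L_q\ge0$, form the products of functions in $\mathcal G_{L_q}$ with polynomials of degree at most $q$ in $(x,\pi_{L_0}(x),\dots,\pi_{L_q}(x))$. Let $V$ be the span of all these products. Then $\dim V\le CN$.

Chains with $N/n<W_\tau<N$ are penalized. Let $i$ attain the minimum in $W_\tau$, so that $l_i<L$. Put $t(x)=\big(1,2^{l_0}(\pi_{l_0}(x)-c_{l_0}(x))\big)$. If $x$ and $u$ lie in the same cell of $\mathcal Q_{l_i}$, set
$$K_\tau(x,u)=\big(t(x)\cdot t(u)\big)^p\prod_{k=1}^j4^{\alpha l_k}\,\Delta_{l_k}(x)\cdot\Delta_{l_k}(u).$$
Otherwise set $K_\tau(x,u)=0$. Let $K$ be the average of these kernels with weights proportional to $b_\tau=a_\tau\sqrt{W_\tau}$, or zero if there are no such chains. Then $K(x,x)\le C$. Denote its RKHS by $\mathcal H_K$.

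**Proposition 6** *If $\|f\|_\beta\le A$, then on $\mathcal S$ we have $f=f_1+f_2+f_3+f_4$, where $f_1\in\mathcal G_L$, $f_2\in V$ and*
$$\|f_3\|_K\le C\ell\sqrt N\,2^{-L\alpha}\eta(N),\qquad\|f_4\|_\infty\le C\big(2^{-L\beta}+2^{-L\alpha}\eta(N)\big).$$

**Proof** On each cell of $\mathcal Q_l$, let $P_l$ be the Taylor polynomial of $f$ of degree $p$ at $c_l$ minus the one at $c_{l-1}$. For $l=0$ nothing is subtracted. Taylor's theorem gives
$$\Big|f-\sum_{l=0}^LP_l\Big|\le C2^{-L\beta},\qquad\|D^kP_l(c_l)\|\le C2^{-l(\beta-k)}\quad(0\le k\le p).\tag{2}$$
We put the remainder in $f_4$. Since $x-\pi_{l_0}(x)=\sum_{l>l_0}\Delta_l(x)$,
$$P_{l_0}(x)=\sum_{j=0}^p\frac1{j!}\sum_{l_1,\dots,l_j=l_0+1}^{L+1}D^jP_{l_0}(\pi_{l_0}(x))\,[\Delta_{l_1}(x),\dots,\Delta_{l_j}(x)].\tag{3}$$
The terms in which the level $L+1$ does not occur belong to $\mathcal G_L$. They form $f_1$. Sorting the levels of any other term gives a chain $\tau$. Let $f_\tau$ be the sum of the terms with that chain.

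Expand $D^jP_{l_0}$ about $c_{l_0}$ and use (2). On each cell of $\mathcal Q_{l_0}$ this gives
$$f_\tau=M\big[t,\dots,t,\,2^{\alpha l_1}\Delta_{l_1},\dots,2^{\alpha l_j}\Delta_{l_j}\big],\qquad\|M\|\le Ca_\tau,\tag{4}$$
where $M$ is a $(p+j)$-linear form. In particular $|f_\tau|\le Ca_\tau$.

If $W_\tau\ge W$, then $2^{l_id}\ge\langle W/n^{j-1-i}\rangle$ for all $i<j$. Summing a geometric series in each $l_i$ yields
$$\sum_{\tau:\,W_\tau\ge W}a_\tau\le C2^{-L\alpha}\sum_{j=1}^p\psi_j(W).\tag{5}$$
We treat three ranges of $W_\tau$.

*Chains with $W_\tau\ge N$.* By (5) their sum is at most $C2^{-L\alpha}\eta(N)$. We add it to $f_4$.

*Chains with $W_\tau\le N/n$.* This inequality says that $l_{j-q}\le L_q$ for some $1\le q\le j$. Equivalently, $l_0\le L_q$ and at most $q$ of $l_1,\dots,l_j$ exceed $L_q$.

Cut the levels into blocks at $L_p\le\dots\le L_0$. Whether a term of (3) belongs to the present case depends only on the blocks of its levels. So we may sum these terms with $j$ and the block of each level held fixed.

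An argument with level above $L_q$ then runs through a whole block, independently of the other levels. It sums to a difference of two of the vectors $x,\pi_{L_0}(x),\dots,\pi_{L_q}(x)$. The result is multilinear in at most $q$ such differences, with coefficients in $\mathcal G_{L_q}$. It therefore lies in $V$. These sums form $f_2$.

*Chains with $N/n<W_\tau<N$.* Let $i$ be the index used in $K_\tau$. On a cell of $\mathcal Q_{l_i}$, the first $p+i$ arguments in (4) lie in subspaces of dimension at most $C$. Restrict $M$ to these subspaces.

The squared Hilbert–Schmidt norm of a multilinear form is at most its squared operator norm times the product of the dimensions of all arguments but the last. For the restricted form this bound is $Ca_\tau^2n^{j-1-i}$. Summing over the cells gives $\|f_\tau\|_{K_\tau}\le Cb_\tau$.

Let $f_3=\sum f_\tau$ and $b=\sum b_\tau$, where both sums run over the present range. Then
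$$\|f_3\|_K^2\le\sum_\tau\frac b{b_\tau}\|f_\tau\|_{K_\tau}^2\le Cb^2.$$
Group the chains by $W\le W_\tau<2W$, with $W=2^kN/n<N$ and $k\geq0$. By (5),
$$b\le C2^{-L\alpha}\sum_j\sum_W\sqrt W\,\psi_j(W).$$
Each summand is at most $\sqrt N\eta(N)$, and at most $C\log(2m)$ groups are nonempty.

If $d$ is not critical, $\sqrt W\psi_j(W)$ is a piecewise power of $W$ with at most $p+1$ pieces and no zero exponent. The sum is then bounded by $C$ times its largest term. ■

### 2.1 The Regularization Algorithm

Define
$$\epsilon(N)=\max\big\{N^{-\beta/d},\,N^{-\alpha/d}\eta(N)\big\},$$
and let $N_*\in[1,m]$ be the unique solution of
$$\epsilon(N_*)^2=N_*/m.\tag{6}$$
To predict at a point we add it to the sample with label zero. This device comes from online regression (Vovk, 2001; Forster and Warmuth, 2002).

**Algorithm 1:** Computing $f_{\mathbf z}(x_0)$

**input:** the sample $\mathbf z$, a point $x_0$, and $d,\alpha,\beta,A$

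1. Let $N=2^{Ld}$ be the largest power of $2^d$ not exceeding $N_*$.
2. Apply Proposition 5 to $\{x_0,\dots,x_m\}$, making all choices in the lexicographic order of the points.
3. Form $\mathcal G_L$, $V$ and $K$.
4. With $y_0=0$, minimize over $g\in\mathcal G_L+V$ and $w\in\mathcal H_K$
$$\frac1{m+1}\sum_{i=0}^m\big(y_i-g(x_i)-w(x_i)\big)^2+\frac1N\|w\|_K^2.$$

**return:** $f_{\mathbf z}(x_0)=g(x_0)+w(x_0)$

All computations can be done in the span of the points. The cost is $O(m^2n)$ plus a polynomial in $m$. Every $w\in\mathcal H_K$ has the form $\vec f(x)\cdot(x-\pi_L(x))$ anticipated in Section 1.2.

## 3. Error Analysis

For the lower bounds we assume that $n\ge d+\lceil\beta\rceil$ and that $A$ exceeds a constant depending only on $d,\alpha,\beta$. We begin with three cases in which the rate has a simple form.

**Theorem 7** *Put $\gamma=\min\{\beta,\,2\alpha,\,\alpha+d/2\}$.*

*(a) If $\alpha=1$, $\beta$ is an integer and $d>2(\beta-1)$, then for all $m$ and $n$,*
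$$R(m,n)\asymp\min_{b=1,\dots,\beta}n^{\frac{(b-1)(b-2)}{2b+d}}\,m^{-\frac{2b}{2b+d}}.$$

*(b) If $n\ge m$, then*
$$c\,m^{-\frac{2\gamma}{2\gamma+d}}\le R(m,n)\le C\ell^2\,m^{-\frac{2\gamma}{2\gamma+d}}.$$

*(c) If $n\ge m$ and $\alpha,\beta>1$, then $R_\nabla(m,n)$ is of order $m^{-2e}$ up to a power of $\log(2m)$, where*
$$e=\min\Big\{\frac{\gamma-1}{2\gamma+d},\ \frac{\alpha-1}{2\alpha},\ \frac{\alpha-1}d\Big\}.$$

By (b), the classical exponent holds uniformly in the ambient dimension if and only if $\beta\le\min\{2\alpha,\alpha+d/2\}$. In (a), a third derivative starts to help only when $m$ is of order $n^{1+4/d}$.

Theorem 7 follows from two general results, proved in Appendix A.

**Theorem 8** *For all $m$ and $n$, with $N_*$ defined by (6),*
$$c\,\frac{N_*}m\le R(m,n)\le C\ell^2\,\frac{N_*}m.$$
*The minimax excess misclassification error over $\mathcal D$ lies between $c\sqrt{N_*/m}$ and $C\ell\sqrt{N_*/m}$. Algorithm 1 attains both upper bounds. The lower bounds hold even if $\rho_X$ is known.*

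**Theorem 9** *Let $\alpha,\beta>1$ and*
$$r(m)=\max\Big\{m^{-\frac{\beta-1}{2\beta+d}},\ \ m^{-\frac{\alpha-1}d},\ \ \sup_{N\ge1}\ \sup_{0<s\le N^{-1/d}}\frac1s\min\Big(\sqrt{\tfrac Nm},\,s^\alpha\eta(N)\Big)\Big\}.$$
*For all $m$ and $n$,*
$$c\,r(m)^2\le R_\nabla(m,n)\le C(\log2m)^C\,r(m)^2.$$

**Proof of Theorem 7.** (a) Here $d$ is not critical, and the case $\beta=1$ is immediate. For $\beta\ge2$ the functions $\psi_j$ increase with $j$, and $\sqrt W\psi_p(W)$ increases with $W$. Hence
$$\epsilon(N)=N^{-1/d}\prod_{q=0}^{\beta-2}\langle N/n^q\rangle^{-1/d}=\min_{b=1,\dots,\beta}N^{-b/d}\,n^{(b-1)(b-2)/(2d)}.$$
Solve (6) for each $b$ and take the smallest solution.

(b) The case $\beta\le1$ is immediate. Otherwise let $1\le W\le N\le n$. Then $\psi_1(W)=W^{-(\beta-1)/d}$, and $\psi_j(W)=W^{-\alpha/d}$ for $j\ge2$. So
$$\eta(N)=N^{-\kappa/d},\qquad\kappa=\min\{\beta-1,\alpha,d/2\}.$$
Since $\min\{\beta,\alpha+\kappa\}=\gamma$, we get $\epsilon(N)=N^{-\gamma/d}$.

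(c) Values $N>m$ contribute at most $m^{-(\alpha-1)/d}$ to $r(m)$. Put $N_1=m^{d/(2\alpha+2\kappa+d)}$. For $N_1\le N\le m$ the inner supremum is $N^{-(\alpha+\kappa-1)/d}$, which decreases. For $N\le N_1$ it equals
$$(N/m)^{(\alpha-1)/(2\alpha)}N^{-\kappa/(\alpha d)}.$$
This is a power of $N$, so it is largest at $N=1$ or $N=N_1$. The values there are $m^{-(\alpha-1)/(2\alpha)}$ and $m^{-(\alpha+\kappa-1)/(2\alpha+2\kappa+d)}$. Finally, $(t-1)/(2t+d)$ increases with $t$. ■

**Remark 10** *Some of these exponents are familiar from other problems. The regularity $2\alpha$ is that of the remainder in the paralinearization formula of Bony (1981). The gain of $d/2$ for linear functions appears in the entropy of convex hulls (Ball and Pajor, 1990). The rate $m^{-(\alpha-1)/d}$ is that of tangent space estimation (Aamari and Levrard, 2019). Transitions at powers of $n$ occur for kernel methods on the full sphere (Ghorbani et al., 2021). Here they occur on sets of fixed dimension and constrain every estimator.*

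**Remark 11** *Coordinate covariation is measured by $\Gamma=\int\nabla_Xf_\rho\nabla_Xf_\rho^T\,d\rho_X$. Our gradient estimate is bounded by $A$. So the average of $\vec f\vec f^{\,T}$ over $m$ fresh points estimates $\Gamma$ with expected Frobenius error at most $C(\log2m)^Cr(m)$. We do not claim that this is optimal for $\Gamma$.*

## 4. An Example: Translates of One Signal

The sets in our lower bounds are built for each $m$ and $n$. Saturation also occurs on a single natural manifold, the set of translates of a signal. The upper bound in Theorem 7(b) applies in a Hilbert space, because the algorithm can be run in the span of the points. In this section constants may depend on the signal.

**Proposition 12** *Let $\alpha>1$ not be an integer. Let $\vartheta$ be a real function on the torus $\mathbb T^d$ whose Fourier coefficients satisfy $|\hat\vartheta(k)|\asymp(1+|k|)^{-\alpha-d/2}$. Let $\rho_X$ be the law of $\Phi(z)=\vartheta(\cdot-z)\in L^2(\mathbb T^d)$, with $z$ uniform.*

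*Then $X$ is $(d,\alpha)$-regular. Every estimator has squared error at least $c\,m^{-2\gamma/(2\gamma+d)}$, with $\gamma=\min\{2\alpha,\alpha+d/2\}$, for some $f_\rho$ that is a linear or quadratic form of norm at most one.*

**Proof** Parseval's identity shows that $\Phi$ is $C^\alpha$. The lowest frequencies show that it is bi-Lipschitz. This gives regularity.

Dividing Fourier coefficients represents any smooth $F$ as $F(z)=\langle\Phi(z),w\rangle$, with $\|w\|\le C\|F\|_{H^{\alpha+d/2}}$. Cut the torus into $N=s^{-d}$ cubes $Q$, each carrying a rescaled copy $\chi_Q$ of the bump of Section A.3. Let $w_Q$ represent $s^\alpha\chi_Q$. For integer $t\geq0$, and by interpolation for all $t\ge0$,
$$\Big\|\sum_Qa_Qs^\alpha\chi_Q\Big\|_{H^t}\le Cs^{\alpha+d/2-t}|a|.$$
Taking $t=\alpha+d/2$ and using duality gives $\sum_Q\langle x,w_Q\rangle^2\le C|x|^2$. So, for all signs $\omega_Q$, the forms
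$$N^{-1/2}\sum_Q\omega_Q\langle x,w_Q\rangle\qquad\text{and}\qquad\sum_Q\omega_Q\langle x,w_Q\rangle^2$$
have bounded norm. On $X$ they equal $s^{\alpha+d/2}\sum\omega_Q\chi_Q$ and $s^{2\alpha}\sum\omega_Q\chi_Q^2$. Take $s\asymp m^{-1/(2\gamma+d)}$ and apply Step 4 of the proof of Lemma 13 to a small multiple of the larger family. ■

## 5. Discussion

1. **Joint estimation.** Mukherjee and Wu (2006) expected that fitting a gradient along with the classification function would cost accuracy. At the level of minimax rates, a joint model can be optimal. This does not settle the comparison for their kernel and weights.

2. **Other norms.** Hölder balls are often defined through individual partial derivatives. With Euclidean distance in the Hölder condition, those balls contain ours. The lower bounds then apply to them for all methods, including neural networks.

3. **Unlabeled data.** They cannot improve the rate in Theorem 8. In Theorem 9, only the lower bound $m^{-(\alpha-1)/d}$ uses the fact that the marginal is unknown.

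4. **What remains open.** Logarithmic gaps remain for critical $d$ and for the gradient. Both estimators are given $d,\alpha,\beta,A$. We make no claim about the running time of the gradient estimator.

## 6. Conclusion

Intrinsic dimension does explain learning with fewer samples than coordinates, but only up to a definite smoothness. For a set of regularity $\alpha$ that smoothness is $\min\{2\alpha,\alpha+d/2\}$. Beyond it the ambient dimension returns, and Equations (1) and (6) give its effect at every sample size.

## Appendix A. Proofs of Theorems 8 and 9

Sections A.1 and A.2 derive the upper bounds from Proposition 6. Section A.3 proves the lower bounds.

### A.1 Upper Bound for the Classification Function

Let $(x_0,y_0)$ be a fresh draw from $\rho$, and condition on $x_0,\dots,x_m$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{m+1}$ onto the vectors of values of functions in $\mathcal G_L+V$. With $\mathbf K$ the kernel matrix, put $G=(I-\Pi)\mathbf K(I-\Pi)/(m+1)$.

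Algorithm 1 maps labels to fitted values by the matrix
$$S=\Pi+G(G+N^{-1}I)^{-1}.$$
We have $0\preceq S\preceq I$ and $\operatorname{tr}S\le\operatorname{tr}\Pi+N\operatorname{tr}G\le CN$.

Put $\mathbf y=(y_i)_{i=0}^m$ and $\mathbf f=(f_\rho(x_i))_{i=0}^m$. The algorithm replaces $y_0$ by zero, so $f_{\mathbf z}(x_0)=(S\mathbf y)_0-S_{00}y_0$. The construction is symmetric in the points. Exchangeability therefore gives
$$\mathbb E\|f_{\mathbf z}-f_\rho\|_{L^2_{\rho_X}}^2=\frac1{m+1}\mathbb E\sum_{i=0}^m\big((S\mathbf y)_i-S_{ii}y_i-\mathbf f_i\big)^2\le\frac2{m+1}\mathbb E\big(|S\mathbf f-\mathbf f|^2+2\operatorname{tr}S\big).$$

The quantity $|S\mathbf f-\mathbf f|^2/(m+1)$ is at most the minimum of the regularized objective with labels $\mathbf f$. By Proposition 6, that minimum is at most
$$\|f_4\|_\infty^2+\|f_3\|_K^2/N\le C\ell^2\epsilon(N)^2.$$
Since $N\asymp N_*$, the bound on $R$ follows. The excess misclassification error of $\operatorname{sgn}f_{\mathbf z}$ is at most $\|f_{\mathbf z}-f_\rho\|_{L^1_{\rho_X}}$, which gives the second bound. ■

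### A.2 Upper Bound for the Gradient

We project the final estimate onto the ball of radius $A$. Since $r(m)\ge m^{-1/2}$, we may assume that $m$ is large and ignore events of probability $C/m$.

*Step 1: charts.* Let $\varrho$ be a small constant and $a=\min\{\alpha,2\}$. Outside an event of probability $Ce^{-cm}$, the first half of the sample is $\varrho^2$-dense in $X$. Take a maximal $\varrho^2$-separated subset of it. This subset has at most $C$ points.

Through each such point $x$, choose the $d$-plane that minimizes the largest distance to the points of this half in the ball $B(x,\varrho)$. The tangent plane achieves $C\varrho^a$. For each unit tangent vector $v$, one of these points lies within $C\varrho^a$ of $x+\varrho v/2$. So the two planes make an angle of at most $C\varrho^{a-1}$.

Consider the cube of side $\varrho/d$ centered at $x$ in the chosen plane. By the inverse function theorem in dimension $d$, the part of $X\cap B(x,\varrho)$ above this cube is a graph with bounded $C^\alpha$ norm. These patches cover $X$, so it suffices to treat one.

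After rescaling, the patch is $\Phi([0,1]^d)$, and the parameter $z$ is a known affine function of $x$. The singular values of $D\Phi$ lie in $[c,C]$. The function $F=f_\rho\circ\Phi$ has bounded $C^\theta$ norm, where $\theta=\min\{\alpha,\beta\}$. Moreover,
$$\nabla_Xf_\rho=D\Phi\,(D\Phi^TD\Phi)^{-1}\nabla F.\tag{7}$$

*Step 2: pilot estimates.* We use the second half of the sample and polynomials of degree at most $\lceil\alpha\rceil\lceil\beta\rceil$. Divide a cube into a sufficiently large constant number of equal subcubes. By Markov's inequality for polynomials, the values at one point per subcube then control the supremum norm on the cube.

Choose $J$ with $m'=2^{Jd}\asymp m/\log m$, so that with probability $1-C/m$ every such subcube of every dyadic cube of side $2^{-J}$ contains a sample. Keep one sample per subcube. On each cube, fit polynomials in $z$ by least squares to the $x_i$ and to the $y_i$. Call the results $\tilde\Phi$ and $\tilde F$.

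These fits reproduce polynomials and have bounded weights. Therefore
$$\|\tilde\Phi-\Phi\|_\infty\le C2^{-J\alpha},\qquad\|D\tilde\Phi-D\Phi\|_\infty\le C2^{-J(\alpha-1)}.\tag{8}$$
Given the inputs, $\tilde F$ has bias at most $C2^{-J\theta}$. Its centered part $\xi$ satisfies $\mathbb E\langle\xi,g\rangle^2\le C\|g\|^2/m'$ for all $g\in L^2([0,1]^d)$.

*Step 3: approximation at one scale.* Let $\Pi_l$ be the $L^2$ projection onto piecewise polynomials on dyadic cubes of side $s=2^{-l}$. For $l<J$ put $\Theta_l=\Pi_{l+1}-\Pi_l$ and
$$E_l=\inf_H\Big\{\sup_{\|f\|_\beta\le A}\operatorname{dist}\big(\Theta_l(f\circ\Phi),H\big)+\sqrt{\dim H/m'}\Big\},\tag{9}$$
where $H$ runs over subspaces of the range of $\Theta_l$. The whole range gives $E_l\le C\sqrt{s^{-d}/m'}$. The zero space gives $E_l\le C(s^\alpha+s^\beta)$.

The dyadic cubes, with the Taylor polynomials of $\Phi$ at their centers, form a multiscale approximation of the patch of depth $l$. The operator $\Theta_l$ annihilates the corresponding space $\mathcal G_l$.

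Apply Proposition 6 with $1\le N\le s^{-d}$. Let $U$ be spanned by the top $\lceil N\rceil$ eigenfunctions of $K$ in $L^2$. The trace of $K$ is bounded, so $\operatorname{dist}(f_3,U)\le C\|f_3\|_K/\sqrt N$. The choice $H=\Theta_l(V+U)$ gives
$$E_l\le C\big(\sqrt{N/m'}+\ell s^\alpha\eta(N)+s^\beta\big).$$

Now $\sqrt{N/m'}$ increases with $N$, while $s^\alpha\eta(N)$ is nonincreasing and starts at $s^\alpha$. Use their crossing point if there is one, and one of the two extreme choices of $H$ otherwise. Together with the bound from the whole range, this gives
$$E_l\le C\ell\Big[\max_{1\le N\le s^{-d}}\min\big(\sqrt{N/m'},\,s^\alpha\eta(N)\big)+\min\big(s^\beta,\sqrt{s^{-d}/m'}\big)\Big]\le C\ell\,s\,r(m').$$

*Step 4: the estimator.* Let $H_l$ minimize (9) to within $2^{-J\alpha}$, with $\tilde\Phi$ in place of $\Phi$. By (8), its value in (9) is at most $E_l+C2^{-J\alpha}$. Writing $P_H$ for orthogonal projection, put
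$$\hat F=\Pi_0\tilde F+\sum_{l<J}P_{H_l}\tilde F.$$
By Step 2, the root mean square $L^2$ norm of $P_{H_l}\tilde F-\Theta_lF$ is at most $C(E_l+2^{-J\theta})$.

Take gradients cube by cube. On the range of $\Theta_l$ this multiplies norms by at most $C2^l$. Also $\|\nabla(F-\Pi_JF)\|\le C2^{-J(\theta-1)}$. Hence
$$\big(\mathbb E\|\nabla\hat F-\nabla F\|^2\big)^{1/2}\le C\Big(\frac1{\sqrt{m'}}+\sum_{l<J}2^lE_l+2^{-J(\theta-1)}\Big)\le CJ\ell\,r(m').$$
Substitute $\tilde\Phi$ and $\hat F$ in (7). By (8) this adds an error of at most $C2^{-J(\alpha-1)}\le Cr(m')$. Finally, $r(m')\le(m/m')^Cr(m)$. ■

### A.3 Lower Bounds

The construction realizes a single chain. The manifold bends in new directions at $j$ nested scales, and a $j$-linear form reads an independent sign from each finest cell.

**Lemma 13** *Let $N\ge1$, $0<s\le N^{-1/d}$ and $0<\delta\le\sqrt{N/m}$. Suppose that either $\delta\le s^\alpha\eta(N)$, or $s=N^{-1/d}$ and $\delta\le s^\beta$.*

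*Then $R\ge c\delta^2$, and the minimax excess misclassification error is at least $c\delta$. If $\alpha,\beta>1$, then $R_\nabla\ge c\delta^2/s^2$. These bounds hold for one fixed marginal.*

**Proof** In the first case, let $j$ and $W=N/B$ attain the maximum in (1). We may assume $B\le N$. Let $\nu\asymp n$ be the largest power of $2^d$ with $d+1+p\nu\le n$.

At the cost of constant factors, we replace $n$ by $\nu$ in (1). We also take $1/s$ to be a power of two, and $N$ and $B\le\min\{\nu,N\}$ to be powers of $2^d$. In the second case we round $N=s^{-d}$ in the same way and put $j=0$, $B=1$.

*Step 1: the manifold.* Let $\mathcal Q_0,\dots,\mathcal Q_j$ be the partitions of $[0,1]^d$ into equal dyadic cubes with
$$|\mathcal Q_i|=\langle W/\nu^{j-1-i}\rangle\quad(i<j),\qquad|\mathcal Q_j|=N.$$
Write $Q_i(z)$ for the cube of $\mathcal Q_i$ containing $z$. Put $h_i=|\mathcal Q_i|^{-1/d}$ for $i<j$, and $h_j=s$. Each cube has at most $\nu$ children, and each cube of $\mathcal Q_{j-1}$ has $B$.

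Attach a unit vector $u_Q\in\mathbb R^\nu$ to each cube of level $i\ge1$. For $i<j$, let it be the standard basis vector given by the position of $Q$ among its siblings. For $i=j$, give each family of siblings an orthonormal frame, to be chosen in Step 3.

Let $\chi:\mathbb R^d\to[0,1]$ be smooth and $\mathbb Z^d$-periodic. Let it vanish near the faces of the unit cube and equal one outside a fraction $1/(16(p+1))$ of that cube. Define
$$\Phi_i(z)=h_i^\alpha\,\chi(z/h_i)\,u_{Q_i(z)},\qquad1\le i\le j.$$
Then $\|\Phi_i\|_\alpha\le C$.

Fix a smooth closed convex hypersurface $\Sigma\subset\mathbb R^{d+1}$ containing $[-1,2]^d\times\{0\}$. Extend the $\Phi_i$ to $\Sigma$ by zero. Let $X$ be the graph of $(\Phi_1,\dots,\Phi_j)$ over $\Sigma$, and let $\rho_X$ be the image of normalized surface measure. Write $\Phi(z)$ for the point of $X$ above $(z,0)$.

For large $A$, the set $X$ is $(d,\alpha)$-regular by Taylor's theorem. When $\alpha>1$, it satisfies the conditions of Definition 2 by the inverse function theorem.

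*Step 2: the functions.* For $\omega\in\{\pm1\}^{\mathcal Q_j}$ and $Q_0\in\mathcal Q_0$ put
$$T_{Q_0}^\omega=B^{-1/2}\sum_{Q_0\supset Q_1\supset\dots\supset Q_j}\omega_{Q_j}\,u_{Q_1}\otimes\dots\otimes u_{Q_j}.$$
For $j=0$ this is the number $\omega_{Q_0}$. Let $\zeta$ be a smooth compactly supported function equal to one on $[0,p]$. For $v=(v_1,\dots,v_j)$ define
$$f_\omega(z,v)=h_0^{\beta}\,\chi(z/h_0)\,\zeta(|v|^2/h_0^2)\;T^\omega_{Q_0(z)}[v_1/h_0,\dots,v_j/h_0],$$
with $f_\omega=0$ for $z\notin[0,1]^d$. Multiply $f_\omega$ by a fixed smooth cutoff in coordinate $d+1$, equal to one at zero, so that it vanishes on the rest of $X$.

Let $\Omega$ be the set of $\omega$ with $\|T_{Q_0}^\omega\|\le C_0$ for all $Q_0$. For $\omega\in\Omega$ we have $\|D^kf_\omega\|\le Ch_0^{\beta-k}$ for $k\le p+1$. Hence $\|f_\omega\|_\beta\le C$.

The tensors $u_{Q_1}\otimes\dots\otimes u_{Q_j}$ within one $Q_0$ are orthonormal. Therefore
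$$f_\omega(\Phi(z))=\delta_0\,\omega_{Q_j(z)}\prod_{i=0}^j\chi(z/h_i),\qquad\delta_0=B^{-1/2}h_0^{\beta-j}\prod_{i=1}^jh_i^\alpha.\tag{10}$$
Here $\delta_0\asymp s^\alpha\eta(N)$ in the first case and $\delta_0=s^\beta$ in the second. In both cases $\delta_0\ge c\delta$.

*Step 3: $\Omega$ is large.* We use a standard net argument for random tensors (see Tomioka and Suzuki, 2014). Let $j\ge1$, and choose the frames independently from Haar measure. For fixed $\omega$,
$$T^\omega_{Q_0}=\sum_ae_{a_1}\otimes\dots\otimes e_{a_{j-1}}\otimes\xi_a,$$
where the multi-indices $a$ are distinct and the $\xi_a$ are independent uniform unit vectors.

For unit vectors $w_1,\dots,w_j$ we have $T_{Q_0}^\omega[w_1,\dots,w_j]=\sum_a\lambda_a\,\xi_a\cdot w_j$, with $\sum\lambda_a^2\le1$. Since $\mathbb Ee^{t\,\xi_a\cdot w_j}\le e^{t^2/(2\nu)}$, this exceeds $t$ in absolute value with probability at most $2e^{-\nu t^2/2}$. A union bound over $1/(2j)$-nets gives
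$$\mathbb P\big(\|T^\omega_{Q_0}\|>2t\big)\le2(4j+1)^{j\nu}e^{-\nu t^2/2}.$$
This is at most $0.01$ for a constant $t$, and we set $C_0=2t$.

Different cubes $Q_0$ are independent, so $\mathbb P(\omega\in\Omega)\ge0.99^N$. Thus some choice of frames has $|\Omega|\ge0.99^N2^N$. For $j=0$ every $\omega$ belongs to $\Omega$.

*Step 4: testing.* By Hoeffding's inequality, a Hamming ball of radius $N/8$ has at most $2^Ne^{-9N/32}$ points. So $\Omega$ contains $M\ge e^{N/4}$ sign vectors at mutual distance at least $N/8$. In particular $M\ge2$.

Scale the corresponding functions so that the amplitude in (10) is $c_1\delta$, with $c_1$ small. They are then bounded by $1/2$ and define distributions in our classes. The Kullback–Leibler divergence between any two laws of the sample is at most $Cc_1^2m\delta^2\le(\log M)/20$.

Among $M\ge2$ laws with such divergences, every test has worst-case error probability at least an absolute constant (Tsybakov, 2009, Theorems 2.2 and 2.5). It remains to check that the hypotheses are separated in each loss.

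The product in (10) equals one outside a set of measure $1/16$. So any two of the functions take the opposite values $\pm c_1\delta$ on a set of measure at least $1/16$. Their $L^2_{\rho_X}$ distance is therefore at least $c\delta$. The excess errors of any classifier under the two hypotheses also sum to at least $c\delta$.

As a function of $z$, the difference of two hypotheses vanishes on the boundary of every dyadic cube of side $s$. By Friedrichs' inequality its gradient has $L^2$ norm at least $c\delta/s$. Since $\|D\Phi\|\le C$, the same holds for the tangential gradient. ■

Taking $N=N_*$, $s=N_*^{-1/d}$ and $\delta=\epsilon(N_*)$ completes the proof of Theorem 8.

Lemma 13 also gives the third term of $r(m)$, and it gives the first with $N=m^{d/(2\beta+d)}$. The next lemma gives the second term and completes the proof of Theorem 9. It adapts the tangent space bound of Aamari and Levrard (2019) to our loss.

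**Lemma 14** *If $\alpha,\beta>1$, then $R_\nabla\ge c\,m^{-2(\alpha-1)/d}$.*

**Proof** Take dyadic cubes $Q$ of side $s$ and center $z_Q$, with $2m\le s^{-d}\le Cm$. Lift $\Sigma$ into one extra coordinate $v$ by setting, on $Q$,
$$v=s^\alpha\chi(z/s)\,(\xi_Q+t\,\xi'_Q),\qquad t=(z^1-z_Q^1)/s,$$
and $v=0$ elsewhere. Here the $\xi_Q,\xi_Q'$ are independent and uniform on $[-1,1]$. Let $f_\rho=\frac12\sin v$. All these distributions lie in $\mathcal D_{\mathcal M}$.

With probability at least $c$, a fresh point falls in a cube with no sample, has $\chi=1$ nearby, and satisfies $|\xi_Q+t\xi_Q'|\le1/2$. On this event, $\xi'_Q$ is still uniform given the sample and the fresh point.

The first coordinate of $\nabla_Xf_\rho$ at that point is $\frac12\cos(v)\,\sigma/(1+\sigma^2)$, where $\sigma=s^{\alpha-1}\xi'_Q$. Its conditional variance is at least $cs^{2(\alpha-1)}$. This bounds the Bayes risk, and hence the minimax risk, from below. ■

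## References

E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Annals of Statistics*, 47:177–204, 2019.

W. K. Allard, G. Chen, and M. Maggioni. Multi-scale geometric methods for data sets II: Geometric multi-resolution analysis. *Applied and Computational Harmonic Analysis*, 32:435–462, 2012.

A. Aswani, P. Bickel, and C. Tomlin. Regression on manifolds: Estimation of the exterior derivative. *Annals of Statistics*, 39:48–81, 2011.

K. Ball and A. Pajor. The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*, pages 25–32. Cambridge University Press, 1990.

P. J. Bickel and B. Li. Local polynomial regression on unknown manifolds. *IMS Lecture Notes–Monograph Series*, 54:177–186, 2007.

P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and P. Wojtaszczyk. Convergence rates for greedy algorithms in reduced basis methods. *SIAM Journal on Mathematical Analysis*, 43:1457–1472, 2011.

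J.-M. Bony. Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Annales Scientifiques de l'École Normale Supérieure*, 14:209–246, 1981.

J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 64:76–102, 2002.

B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 49:1029–1054, 2021.

T. Hamm and I. Steinwart. Adaptive learning rates for support vector machines working on data with low intrinsic dimension. *Annals of Statistics*, 49:3153–3180, 2021.

Y. Jiao, G. Shen, Y. Lin, and J. Huang. Deep nonparametric regression on approximate manifolds: Nonasymptotic error bounds with polynomial prefactors. *Annals of Statistics*, 51:691–716, 2023.

S. Kpotufe. k-NN regression adapts to local intrinsic dimension. In *Advances in Neural Information Processing Systems*, 2011.

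W. Liao, M. Maggioni, and S. Vigogna. Multiscale regression on unknown manifolds. *Mathematics in Engineering*, 4:1–25, 2022.

S. Mukherjee and Q. Wu. Estimation of gradients and coordinate covariation in classification. *Journal of Machine Learning Research*, 7:2481–2514, 2006.

S. Mukherjee, Q. Wu, and D.-X. Zhou. Learning gradients on manifolds. *Bernoulli*, 16:181–207, 2010.

R. Nakada and M. Imaizumi. Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. *Journal of Machine Learning Research*, 21(174):1–38, 2020.

C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10:1040–1053, 1982.

R. Tomioka and T. Suzuki. Spectral norm of random tensors. arXiv:1407.1870, 2014.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

V. Vovk. Competitive on-line statistics. *International Statistical Review*, 69:213–248, 2001.
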